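# Pseudo-labels as a Temperature: Ridge-regularized Self-training on Fresh Batches Selects the Lowest-density Hyperplane through the Origin

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-training (ST) is widely believed to move the decision boundary into regions where data are sparse. We prove a global form of this belief without assuming a mixture model or an informative initial classifier. The learner is ridge-regularized logistic regression with no bias term, in fixed dimension, refitted at every iteration on $n$ fresh unlabeled points. The input density is arbitrary, provided that it is smooth, has Gaussian tails, and has positive integral over every hyperplane through the origin. Pseudo-labels may be hard, or soft and computed from the normalized weight vector.

When the ridge parameter satisfies $n^{-2}\ll\lambda\ll n$, we show that the drift and the sampling noise of ST obey a fluctuation–dissipation relation. Its temperature is a normalized squared distance between the pseudo-labels and the student's predictions. We deduce an explicit large deviation principle for the long-run time-averaged law of the classifier. From any initialization, this law concentrates on the hyperplanes of globally minimal density. We also find the exact exponential rate of the expected time needed to leave an isolated valley of the density. Finally, with hard labels, concentration fails when $\lambda$ is a constant multiple of $n^{-2}$, and it fails for the maximum-margin learner.

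**Keywords:** semi-supervised learning, self-training, pseudo-labels, low-density separation, large deviations

## 1 Introduction

Unlabeled data can help a classifier only if the input distribution says something about the labels. Most semi-supervised methods state this connection through an objective function. ST is instead defined by a procedure: predict labels, fit them, and repeat. Chapelle et al. (2006, Chapter 1) observed that it is generally unclear which assumption about the data this procedure uses. The usual answer is low-density separation (Grandvalet and Bengio, 2004; Lee, 2013). That answer has been a local one. The density along the decision boundary can have many local minima, and a descent argument does not say which of them ST prefers.

Takahashi (2022) studied ST with a fresh batch at every iteration, on high-dimensional Gaussian mixtures. His replica analysis predicts that many small updates, driven by a weak ridge penalty, rotate the classifier toward the optimal direction. It also predicts that soft pseudo-labels make these updates nearly free of noise. This suggests studying ST as a slow random motion with a force and a temperature. In a spherical two-component mixture, however, the Bayes direction, the principal component and the lowest-density direction coincide, and there are no competing valleys. Such a model cannot reveal what ST is looking for.

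We identify the force, the temperature and the resulting equilibrium for general input densities. Let $S(u)$ be the integral of the density over the hyperplane $u^\perp$. Throughout, the dimension is fixed, the bias is zero, and the density satisfies the smoothness, tail and positivity conditions of Assumption 1. Our results are as follows, the first three for $n^{-2}\ll\lambda\ll n$.

- **One step (Theorem 1).** To leading order, ST moves down a preconditioned gradient of $S$. The covariance of the step is proportional to the same preconditioner, and the ratio depends on the classifier only through $S$.

- **Global selection (Theorem 3 and Corollary 4).** From any initialization, the long-run time-averaged law has an explicit rate function that is strictly increasing in $S$. For hard labels, on the exponential scale,
$$
\pi(du)\approx\exp\Big\{-\frac{3(\pi^2/6)^{2/3}}{2\log 2-1}\,(n^2\lambda)^{1/3}\big(S(u)^{2/3}-S_{\min}^{2/3}\big)\Big\}du .
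$$
If the lowest-density hyperplane is unique and labeled data are used to orient it, long-run ST is Bayes consistent exactly when that hyperplane is a Bayes boundary.

- **Time scales (Theorems 2 and 5).** ST first follows a gradient flow of $S$. It later leaves an isolated valley after a time given by an Arrhenius law. If $n^2\lambda$ diverges slowly, $n^{2+o(1)}$ iterations suffice for global selection.

- **Need for regularization (Theorem 6).** With hard labels and $\lambda$ a constant multiple of $n^{-2}$, ST spends a nonvanishing fraction of its time in every open set of directions. The same holds for the maximum-margin learner.

Section 2 defines the algorithm, and Section 3 describes a single step. Section 4 treats the long-run behavior, and Section 5 the case of insufficient regularization. Section 6 concludes. The proofs are in the appendices.

### 1.1 Related works

Oymak and Gulcu (2020) analyzed ST with an averaging estimator on Gaussian mixtures. Frei et al. (2022) proved convergence to the Bayes classifier for mixtures of rotationally symmetric distributions, starting from a sufficiently accurate classifier. Chen et al. (2020) and Wei et al. (2021) also combine structural assumptions with a good initial labeler. Sharp high-dimensional results on retraining include Javanmard et al. (2025), Cui and Lu (2026) and Wu et al. (2026). These works control the dependence on dimension, which we do not. In particular, our limit differs from that of Takahashi (2022), and we do not prove his replica formulas.

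Descent properties of ST are known. Hard-label ST on a fixed pool is a classification EM algorithm (Amini and Gallinari, 2002), and population ST decreases an unlabeled margin loss (Kumar et al., 2020). Ben-David et al. (2009) formulated the problem of learning the lowest-density hyperplane through the origin and gave consistent estimators based on global optimization; see also Pavlidis et al. (2016). To our knowledge, ST itself was not previously known to solve this problem.

Repeated relabeling has been viewed as a Markov chain in stochastic EM (Celeux and Diebolt, 1985) and in iterated learning (Griffiths and Kalish, 2007). Mandt et al. (2017) interpret stochastic gradient methods as approximate samplers. Noise alone does not imply global selection: the states preferred by stochastic gradient descent depend on its noise covariance and need not minimize the objective (Azizian et al., 2024). The special form of the noise in Theorem 1 is therefore essential.

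Our long-run analysis follows the picture of Freidlin and Wentzell (2012). It uses exponential test functions as in Feng and Kurtz (2006), and one-sided solutions of a Hamilton–Jacobi equation as in Barron and Jensen (1990). We give a direct proof that needs no nondegeneracy assumption on the critical points.

### 1.2 Notations

| Notation | Description |
|---|---|
| $N,\ n,\ T$ | dimension ($N\ge2$), batch size, number of iterations |
| $\mathbb S,\ \nabla$ | unit sphere of $\mathbb R^N$, gradient on it |
| $\sigma$ | sigmoid, $\sigma(f)=1/(1+e^{-f})$ |
| $u'$ | result of one ST step from $u$ |
| $Pf(u)$ | $\mathbb E f(u')$ |
| $c,\ C$ | positive constants independent of $n$ and $u$ |

## 2 Problem setup

The inputs are independent with density $p$ on $\mathbb R^N$. A unit vector $u$ represents the classifier $\operatorname{sign}(u\cdot x)$. Define the *boundary density* and the *boundary second moment* by
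$$
S(u)=\int_{u^\perp}p(z)\,dz,\qquad F(u)=\int_{u^\perp}zz^\top p(z)\,dz .
$$

**Assumption 1.** The density $p$ is smooth. For some $c>0$, the function $p$ and each of its partial derivatives are $O(e^{-c|x|^2})$. Moreover, $S(u)>0$ for every $u$.

This covers every finite mixture of nondegenerate Gaussians, and every bounded random vector observed in nondegenerate Gaussian noise. Both $S$ and $F$ are smooth, and $F(u)$ is positive definite on $u^\perp$. Its inverse is always taken on that space.

For a ridge parameter $\lambda=\lambda_n>0$, put
$$
\varepsilon=(\lambda/n)^{1/3},\qquad k=n\varepsilon=(n^2\lambda)^{1/3},\qquad\text{so that}\quad \lambda=k\varepsilon^2 .
$$
The fitted model will be uncertain in a slab of width of order $\varepsilon$, which contains order $k$ points. Except in Section 5, we take $n\to\infty$ with
$$
\varepsilon\to0,\qquad k\to\infty . \tag{1}
$$
This is the same as $n^{-2}\ll\lambda\ll n$. It includes every fixed $\lambda>0$.

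**Assumption 2.** The pseudo-labeler $\sigma_{\rm pl}:\mathbb R\to[0,1]$ is measurable and satisfies $\sigma_{\rm pl}(-h)=1-\sigma_{\rm pl}(h)\le Ce^{-ch}$ for $h>0$. Both $\sigma_{\rm pl}$ and the selection threshold $\Gamma\ge0$ are fixed.

Examples are the hard label $\mathbb 1(h>0)$ and the soft label $\sigma(\gamma h)$ with $\gamma>0$. With $l$ the cross-entropy loss, ST proceeds as follows.

- *Step 0: Initialization.* Choose $u_0\in\mathbb S$ in any way that is independent of the future batches, for example from labeled data.
- *Step 1: Pseudo-labeling.* Draw fresh inputs $x_1,\dots,x_n$. Set $h_\nu=u_t\cdot x_\nu/\varepsilon$ and $\hat y_\nu=\sigma_{\rm pl}(h_\nu)$.
- *Step 2: Refitting.* Compute
$$
\hat w=\arg\min_{w}\ \sum_{\nu=1}^n\mathbb 1(|h_\nu|>\Gamma)\,l\big(\hat y_\nu,\sigma(w\cdot x_\nu)\big)+\frac\lambda2|w|^2 . \tag{2}
$$
Set $u_{t+1}=\hat w/|\hat w|$, or $u_{t+1}=u_t$ if $\hat w=0$. Return to Step 1.

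For hard labels and $\Gamma=0$, neither $\varepsilon$ nor the normalization affects the procedure. It is then ordinary pseudo-labeling, and it is the algorithm of Takahashi (2022) with hard labels and no bias. For soft labels, the teacher's weight vector is rescaled to a fixed norm at each iteration.

## 3 Sharp asymptotics of one ST step

The step is described by one scalar equation.

**Definition 1 (Self-consistent equation).** For $s>0$, let $r=r(s)>0$ solve
$$
r=s\int_{|h|>\Gamma}h\,\{\sigma_{\rm pl}(h)-\sigma(rh)\}\,dh . \tag{3}
$$
Define the curvature $A(s)$ and the *temperature* $\Theta(s)$ by
$$
A=\int_{|h|>\Gamma}\sigma'(rh)\,dh,\qquad 
\Theta=\frac1{2A}\int_{|h|>\Gamma}\{\sigma_{\rm pl}(h)-\sigma(rh)\}^2dh .
$$
With $S_{\min}=\min S$, define
$$
V(u)=\int_{S_{\min}}^{S(u)}\frac{r(s)^2}{\Theta(s)}\frac{ds}{s},\qquad 
D(u)=\frac{\Theta}{r^2A}F(u)^{-1}.
$$
In $D(u)$ and in later formulas, $r$, $A$ and $\Theta$ are evaluated at $s=S(u)$.

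The right side of (3) decreases in $r$ and diverges as $r\downarrow0$. Thus $r(s)$ is unique, and it is smooth by the implicit function theorem. Equation (3) also forces $\Theta>0$. Hence $V$ is a smooth, strictly increasing function of $S$, and $\min V=0$.

**Theorem 1 (Fluctuation–dissipation relation).** *Suppose Assumptions 1 and 2 and condition (1) hold. For every smooth $\varphi:\mathbb S\to\mathbb R$, uniformly in $u$,*
$$
\frac1\lambda\log\mathbb E\,e^{k\{\varphi(u')-\varphi(u)\}}\longrightarrow H(u,\nabla\varphi(u)),\qquad 
H(u,q)=q\cdot D(u)\{q-\nabla V(u)\}.
$$

Schematically, with $\xi$ a standard Gaussian vector in $u^\perp$,
$$
u'-u\ \approx\ \underbrace{-\varepsilon^2D\nabla V}_{\text{drift}}\ +\ \underbrace{\varepsilon\sqrt{2D/k}\;\xi}_{\text{noise}},\qquad D\nabla V=\frac1A F^{-1}\nabla\log S .
$$
This is a preconditioned Langevin step for the potential $kV$. The reason is geometric. In a thin slab, the Hessian of the loss and the covariance of its gradient are both multiples of $F(u)$ in the tangent directions, whatever the density is.

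**The force.** Take $\Gamma=0$. Then $A=1/r$ and $|\hat w|\approx r/\varepsilon$, so the drift is
$$
-\frac{\lambda|\hat w|}{n}F^{-1}\nabla\log S .
$$
The pseudo-labeler enters only through the student's norm. Every pseudo-labeler in Assumption 2 therefore moves the boundary toward lower density, however soft its labels are.

**The temperature.** For hard labels and $\Gamma=0$, we have $\int_0^\infty h\sigma(-h)dh=\pi^2/12$ and $\int_0^\infty\sigma(-h)^2dh=\log2-\frac12$. These give
$$
r^3=\frac{\pi^2s}{6},\qquad \Theta=\log2-\frac12,\qquad 
V=\frac{3(\pi^2/6)^{2/3}}{2\log2-1}\big(S^{2/3}-S_{\min}^{2/3}\big). \tag{4}
$$
For $\sigma_{\rm pl}(h)=\sigma(\gamma h)$ and $\Gamma=0$, equation (3) reads $r^{-2}-\gamma^{-2}=6r/(\pi^2s)$. Hence $\gamma/r=1+O(\gamma^3)$ and $\Theta=O(\gamma^6)$ as $\gamma\downarrow0$. The teacher has norm $R=\gamma/\varepsilon$, so $\gamma^3=\lambda R^3/n$. At given $R$ and $n$, the formula for $\Theta$ is thus of second order in $\lambda$. This is the counterpart, for general densities, of the nearly noiseless updates predicted by Takahashi (2022).

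## 4 Analysis of the long-run behavior

Assumptions 1 and 2 and condition (1) are in force throughout this section.

### 4.1 Descent of the boundary density

**Theorem 2.** *Fix $u_0$ and $s_0<\infty$. Let $u(\cdot)$ solve*
$$
\dot u=-D(u)\nabla V(u),\qquad u(0)=u_0 . \tag{5}
$$
*Then $\max_{t\le s_0/\varepsilon^2}|u_t-u(\varepsilon^2t)|\to0$ in probability.*

Along (5), the density $S$ decreases strictly except at its critical points. On this time scale, the initial classifier determines which valley ST enters.

### 4.2 Global selection

Let $\pi_n=T^{-1}\sum_{t<T}\operatorname{Law}(u_t)$, where $T=T_n$. This is the law of the classifier at a uniformly chosen iteration.

**Theorem 3 (Long-run law).** *Let $K>\max V$ and $T\ge\varepsilon^{-2}e^{kK}$. For arbitrary initial laws and every Borel set $B\subset\mathbb S$,*
$$
-\inf_{B^\circ}V\le\liminf_{n\to\infty}\frac1k\log\pi_n(B)\le\limsup_{n\to\infty}\frac1k\log\pi_n(B)\le-\inf_{\overline B}V .
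$$
*In particular, these bounds hold for every sequence of stationary laws of ST.*

The selected hyperplanes do not depend on the initialization, the pseudo-labeler or the confidence threshold. The pseudo-labeler and the threshold determine how sharply the law concentrates.

Now let $y\in\{\pm1\}$ have any joint law with $x$, and put $\epsilon_{\rm g}(u)=\mathbb P(y\ne\operatorname{sign}(u\cdot x))$.

**Corollary 4.** *Let $T$ be as in Theorem 3.*

1. *For each $\delta>0$ there is $c_\delta>0$ such that, for large $n$, the expected fraction of iterations with $S(u_t)\ge S_{\min}+\delta$ is at most $e^{-c_\delta k}$.*
2. *Suppose that $\pm u_*$ are the only global minimizers of $S$. Pick $t<T$ uniformly, and choose between $\pm u_t$ by empirical error on an i.i.d. labeled sample whose size diverges. The resulting error converges in probability to $\min\{\epsilon_{\rm g}(u_*),\epsilon_{\rm g}(-u_*)\}$.*
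3. *If $1\ll n^2\lambda\ll(\log n)^3$, one may take $T=n^{2+o(1)}$.*

*Proof.* Part 1 is the upper bound of Theorem 3. Part 2 follows from part 1, the continuity of $\epsilon_{\rm g}$, and the uniform law of large numbers for halfspaces. For part 3, use $\varepsilon^{-2}=n^2/k^2$ and $k=o(\log n)$. ∎

Under the uniqueness condition in part 2, low-density separation is therefore both necessary and sufficient for long-run Bayes consistency.

### 4.3 Lifetime of a local minimum

The next result measures how long ST keeps confirming a locally stable classifier.

**Theorem 5 (Arrhenius law).** *Let $\Omega$ be a connected component of $\{V<L\}$ whose closure contains exactly one critical point $u_*$. Fix $u_0\in\Omega$, and let $\tau=\min\{t:u_t\notin\Omega\}$. Then*
$$
\frac1k\log\big(\varepsilon^2\,\mathbb E\tau\big)\longrightarrow L-V(u_*).
$$

At fixed $\lambda$, the expected lifetime is exponential in $n^{2/3}$. Large batches thus protect a good initial classifier, and they protect a bad one in the same way.

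### 4.4 Gaussian mixtures

Let $x=yv+z$ with $z\sim\mathcal N(0,I)$ and $v\neq0$. For every class proportion, $S(u)\propto e^{-(u\cdot v)^2/2}$. The flow (5) therefore takes every $u_0$ with $u_0\cdot v>0$ to $v/|v|$. This is the alignment predicted by Takahashi (2022). In our limit, no assumption on the sign of the drift is needed.

A nuisance feature creates competing valleys. Let $N=2$, let the classes be balanced, and take
$$
x=y\,m\,e_1+z,\qquad z\sim\mathcal N\big(0,\operatorname{diag}(1,\kappa^2)\big),\qquad m\ge1,\quad\kappa^2>1+m^2 .
$$
In terms of $a=u_1^2/(u_1^2+\kappa^2u_2^2)\in[0,1]$,
$$
2\log S=\log\{a+(1-a)\kappa^{-2}\}-m^2a+\text{const}.
$$
This function is concave, and both endpoints are strict local minima. They correspond to the Bayes classifier $e_1$ and the useless classifier $e_2$.

If $\kappa^2<e^{m^2}$, long-run ST finds the Bayes boundary even when started at $e_2$. If $\kappa^2>e^{m^2}$, its long-run error is $1/2$ even when started at the Bayes classifier.

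## 5 ST without enough regularization

The condition $n^2\lambda\to\infty$ cannot be removed. Besides (2), consider the *maximum-margin learner*
$$
u'=\arg\max_{|w|=1}\ \min_\nu\ \operatorname{sign}(u\cdot x_\nu)\,w\cdot x_\nu .
$$
It is the limit of the hard-label update as $\lambda\downarrow0$ at fixed $n$ (Rosset et al., 2003).

**Theorem 6.** *Suppose Assumption 1 holds, the labels are hard, and $\Gamma=0$. Use either (2) with $\lambda=k^3/n^2$ for a fixed $k>0$, or the maximum-margin learner. If $T/n^2\to\infty$, then for arbitrary initial laws and every nonempty open set $O\subset\mathbb S$,*
$$
\liminf_{n\to\infty}\pi_n(O)>0 .
$$

Here the step has variance of order $n^{-2}$, and its mean is at most of the same order. Larger batches slow the motion but do not make it concentrate.

## 6 Summary and conclusion

For ridge-regularized logistic ST on fresh batches, the penalty supplies a force toward low density, and the mismatch between pseudo-labels and predictions supplies a temperature. Force and noise involve the same boundary matrix. As a result, ST ranks valleys by their boundary density and eventually selects the lowest. Without enough regularization, hard-label ST does not concentrate.

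The results are limited to fixed dimension, binary classification and hyperplanes through the origin. Theorem 3 concerns time averages and stationary laws, and we do not bound the mixing time of the last iterate. A free bias would allow hyperplanes of vanishing density that put almost all points in one class, so some balancing constraint is needed. It remains open how the equilibrium changes when the dimension is comparable to $k$.

## Appendix A. Proof of Theorem 1

All estimates in this appendix are uniform in $u$. Note that $r$, $A$, $\Theta$ and the eigenvalues of $F$ on $u^\perp$ are bounded above and away from zero.

### A.1 Boundary coordinates

Represent an input by
$$
h=|u\cdot x|/\varepsilon,\qquad z=\operatorname{sign}(u\cdot x)\{x-(u\cdot x)u\}\in u^\perp .
$$
We call $h$ its height. Write $w=(\rho/\varepsilon)u+\eta$ with $\eta\in u^\perp$, and set $\beta=(\rho,\eta)$. The objective (2) becomes
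$$
\mathcal L(\beta)=\sum_\nu\ell(h_\nu,\rho h_\nu+\eta\cdot z_\nu)+\frac k2\rho^2+\frac\lambda2|\eta|^2,
$$
$$
\ell(h,f)=\mathbb 1(h>\Gamma)\{\log(1+e^{-f})+\sigma_{\rm pl}(-h)f\}\ge0 .
$$
Let $\hat\beta=(\hat\rho,\hat\eta)$ be its minimizer. The tangential part of the step is
$$
\Delta=u'-(u\cdot u')u=\frac{\varepsilon\hat\eta}{\sqrt{\hat\rho^2+\varepsilon^2|\hat\eta|^2}} . \tag{6}
$$

Put $\bar p(x)=p(x)+p(-x)$. The law $Q$ of $(h,z)$ has density $\varepsilon\bar p(z+\varepsilon hu)$ on $h>0$. Its image $Q^-$ under $z\mapsto-z$ has density $\varepsilon\bar p(z-\varepsilon hu)$. Both densities are at most $C\varepsilon e^{-c|z|^2}$, and both differ from $\varepsilon\bar p(z)$ by at most $C\varepsilon^2he^{-c|z|^2}$.

Call a sample *admissible* if it consists of $n$ or $n-1$ independent points, each with law $Q$ or $Q^-$. We define $\mathcal L$, $\hat\beta$ and $\Delta$ for such samples by the same formulas.

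Let $\psi(h)=\mathbb 1(h>\Gamma)\{\sigma_{\rm pl}(h)-\sigma(rh)\}$, so that $\partial_f\ell(h,rh)=-\psi(h)$. Then
$$
\int_0^\infty h\psi=\frac r{2S},\qquad\int_0^\infty\psi^2=A\Theta, \tag{7}
$$
and, integrating over $u^\perp$,
$$
\int\bar p=2S,\qquad\int z\bar p=0,\qquad\int zz^\top\bar p=2F,\qquad\int z\,\partial_u\bar p=-2\nabla S . \tag{8}
$$
Here $\partial_u$ is the spatial derivative in direction $u$. The last identity holds because rotating $u$ with velocity $a\in u^\perp$ moves $z\in u^\perp$ with velocity $-(a\cdot z)u$.

We use the following fact, which is proved by differentiating along rays.

**Convexity bound.** Suppose a convex function has Hessian at least $mI$ on a ball of radius $\delta$, and its gradient $g$ at the center satisfies $|g|<m\delta$. Then its minimizer lies within $|g|/m$ of the center.

### A.2 Typical batches

Call a function $Y(h,z)$ *local* if $|Y|\le C\min\{1+|z|^2,\ e^{-ch+C|z|}\}$. For a local $Y$, small $|a|$ and $j=1,2,3$, the density bounds give $\mathbb E|Y|^je^{|aY|}\le C\varepsilon$. Hence, for an admissible sample,
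$$
\log\mathbb E\,e^{a\sum_\nu Y_\nu}=\sum_\nu\Big(a\,\mathbb EY_\nu+\frac{a^2}2\mathbb EY_\nu^2\Big)+O(k|a|^3+k\varepsilon a^2). \tag{9}
$$
By Chernoff's inequality, $k^{-1}\sum_\nu Y_\nu$ is within any fixed $\delta$ of $\iint Y\bar p(z)\,dh\,dz$, except with probability $Ce^{-c_\delta k}$.

Let $\beta_*=(r,0)$, and let $G=(G_\rho,G_\eta)$ be the gradient of $\mathcal L$ at $\beta_*$:
$$
G=(kr,0)-\sum_\nu\psi(h_\nu)(h_\nu,z_\nu).
$$
The summands are local, and (7) and (8) give $|\mathbb EG|\le Ck\varepsilon$. For the actual sample, whose law is $Q^{\otimes n}$, they also give
$$
\mathbb EG_\eta=k\varepsilon\{r\nabla\log S+o(1)\},\qquad \sum_\nu\mathbb E\,\psi(h_\nu)^2z_\nu z_\nu^\top=k\{2A\Theta F+o(1)\}. \tag{10}
$$
Define the block diagonal matrix
$$
\Sigma=\operatorname{diag}\Big(1+S\int_{|h|>\Gamma}h^2\sigma'(rh)\,dh,\ \ AF\Big).
$$

**Lemma 7.** *For each small $\delta>0$ there is $\delta'\in(0,\delta]$ with the following property. For every admissible sample there is an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le Ce^{-c_\delta k}$, on which:*

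1. *the Hessian of $\mathcal L/k$ is within $\delta$ of $\Sigma$ on the ball $|\beta-\beta_*|\le2\delta'$;*
2. *$|\hat\beta-\beta_*|\le C|G|/k\le\delta'$;*
3. *$\big|\Delta/\varepsilon+(rAF)^{-1}G_\eta/k\big|\le C\delta|G|/k$.*

*Proof.* Near $\beta_*$, one point contributes at most $(h^2+|z|^2)\min\{1,e^{-rh/2+|z|}\}$ to the Hessian. This is a local function. The oscillation of that contribution over the ball of radius $2\delta'$ is also local, and its integral against $\bar p(z)\,dh\,dz$ is $O(\delta')$.

By (8) and $\lambda/k\to0$, the mean Hessian of $\mathcal L/k$ at $\beta_*$ is $\Sigma+o(1)$. Thus (9) gives part 1 with the stated probability, together with $|G|\le c\delta'k$. Part 2 follows from the convexity bound.

Finally, $\hat\beta-\beta_*$ equals $-G$ multiplied by the inverse of the Hessian averaged along the segment. The map $\beta\mapsto\Delta/\varepsilon$ in (6) has derivative $(0,I/r)$ at $\beta_*$ and bounded second derivatives nearby. This gives part 3. ∎

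### A.3 Atypical batches

Since $k$ may diverge very slowly, we cannot simply discard $\mathcal G^c$. The next lemma needs only that $\varepsilon$ is small and that $k$ is bounded away from zero. A superscript $+$ means that one deterministic point $(h,z)$ has been added to an admissible sample.

**Lemma 8.**

1. *There is $t_0$ such that, with or without an added point,*
$$
\mathbb P(\hat\rho\le|\hat\eta|/t)\le Ce^{-ckt}\qquad(t_0\le t\le2/\varepsilon).
$$
*Consequently, $\mathbb P(|u'-u|\ge\varepsilon t)\le Ce^{-ckt}$ for all $t\ge t_0$. The constants do not depend on the added point.*

2. *If $h\le\varepsilon^{-2}$, then $\ \mathbb E|\Delta^+-\Delta|^2\le C\varepsilon^2(1+|z|)^{30}(1+h)^{-6}$.*

*Proof.* By Assumption 1, $p$ is bounded below on a ball of fixed radius centered at a bounded point of $u^\perp$. Inside it, choose a uniformly well-conditioned basis $z_1,\dots,z_{N-1}$ of $u^\perp$. Call sufficiently small balls in $u^\perp$ around the points $\pm z_j$ *cells*. They have two properties:

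- for every $\eta$, there is a cell on which $\eta\cdot z\le-c|\eta|$;
- on each cell, at heights up to $c/\varepsilon$, both $Q$ and $Q^-$ have density at least $c\varepsilon$.

Fix $h_0\ge\Gamma$ such that $\sigma_{\rm pl}\ge1/2$ on $(h_0,\infty)$. Since $\ell(h,h)\le Ce^{-ch}$, we have, with or without an added point,
$$
\mathcal L(\hat\beta)\le\mathcal L(1,0),\qquad\mathbb E\,e^{\mathcal L(1,0)}\le Ce^{Ck}. \tag{11}
$$

*Part 1.* Take $c_1>0$ small. Except with probability $Ce^{-ckt}$, every cell contains at least $ckt$ points of height in $(h_0,c_1t]$. If $\hat\rho\le|\hat\eta|/t$, then all these points in one of the cells have nonpositive logit. Each of them has loss at least $\frac12\log2$, so $\mathcal L(\hat\beta)\ge ckt$. By (11), this has probability at most $Ce^{-ckt}$ when $t_0$ is large.

If instead $\hat\rho>|\hat\eta|/t$, the angle between $u$ and $u'$ is less than $\varepsilon t$. For $t>2/\varepsilon$, the event $|u'-u|\ge\varepsilon t$ is empty.

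*Part 2.* By part 1, $\mathbb E|\Delta|^4+\mathbb E|\Delta^+|^4\le C\varepsilon^4$. We may therefore assume that $M=h^{1/5}$ is large and that $|z|\le M$. Note that $M^2\le\varepsilon^{-4/5}$. Except with probability $Ce^{-cM}$, the original sample satisfies the following:

- $\mathcal L(1,0)\le kM$ and $\hat\rho>|\hat\eta|/M$;
- each cell contains a point of height in $(h_0,M]$;
- each cell contains at least $ckM^2$ points of height in $(h_0,M^2]$.

On this event, $\hat\rho\le M$ and $|\hat\eta|\le M^2$. Also $\hat\rho\ge M^{-2}$. Otherwise the points in the third item would have bounded logits, giving $\mathcal L(\hat\beta)\ge ckM^2>kM$.

On the unit ball around $\hat\beta$, the points in the second item have logits of size $O(M^2)$. Together with the penalty $k\rho^2/2$, they make the Hessian at least $e^{-CM^2}I$ on that ball.

At $\hat\beta$, the added point has logit at least $\hat\rho(M^5-M^2)\ge M^3/2$. The gradient of its loss is therefore at most $e^{-cM^3}$. The convexity bound gives $|\hat\beta^+-\hat\beta|\le e^{-cM^3}$. The derivative of $\beta\mapsto\Delta/\varepsilon$ between these two points is bounded by a power of $M$, so $|\Delta^+-\Delta|\le\varepsilon e^{-cM^3}$.

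By Cauchy–Schwarz, the exceptional event contributes at most $C\varepsilon^2e^{-cM}$ to the second moment. ∎

### A.4 The mean step

When $\lambda\to0$, the drift is much smaller than the noise, and Lemma 7 does not resolve it. We use reflection symmetry to cancel the larger terms.

**Lemma 9.** *Under (1), if $\lambda\to0$, then $\mathbb E\Delta=-\varepsilon^2\{D\nabla V+o(1)\}$.*

*Proof.* Reflecting every $z_\nu$ changes the sign of $\Delta$. Replace $Q$ by $Q^-$ one point at a time to obtain
$$
\mathbb E\Delta=\frac12\sum_{j=1}^n\int\mathbb E\big[\Delta_j^+(h,z)-\Delta_j\big]\,(Q-Q^-)(dh,dz). \tag{12}
$$
Here $\Delta_j$ is computed from $j-1$ points with law $Q$ and $n-j$ points with law $Q^-$. It may be subtracted because $Q-Q^-$ has total mass zero.

The region $h>\varepsilon^{-2}$ contributes at most $Cne^{-c/\varepsilon^2}=o(\varepsilon^2)$, because $n=\lambda\varepsilon^{-3}$. The density of $Q-Q^-$ is $2\varepsilon^2h\{\partial_u\bar p(z)+o(1)\}$ at each fixed $(h,z)$, and is bounded in absolute value by $C\varepsilon^2he^{-c|z|^2}$. It remains to control $n\,\mathbb E[\Delta_j^+-\Delta_j]$ for $h\le\varepsilon^{-2}$. Recall that $n=k/\varepsilon$.

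Take $\mathcal G$ from Lemma 7 for the sample defining $\Delta_j$, with a fixed small $\delta$. By Lemma 8 and Cauchy–Schwarz,
$$
n\,\mathbb E\big[|\Delta_j^+-\Delta_j|;\mathcal G^c\big]\le Cke^{-ck}(1+|z|)^{15}(1+h)^{-3}. \tag{13}
$$

On $\mathcal G$, the gradient of the added loss at $\hat\beta$ is at most $\omega=Ce^{-ch+C|z|}$. If $\omega\le c\delta'k$, the convexity bound gives $|\Delta_j^+-\Delta_j|\le C\varepsilon\omega/k$ on $\mathcal G$. Otherwise Lemma 8 gives $\mathbb E|\Delta_j^+-\Delta_j|\le C\varepsilon\le C\varepsilon\omega/k$. In both cases,
$$
n\,\mathbb E\big[|\Delta_j^+-\Delta_j|;\mathcal G\big]\le Ce^{-ch+C|z|}. \tag{14}
$$

Now fix $(h,z)$. Applying Lemma 7 with arbitrarily small $\delta$ shows that $\hat\beta-\beta_*\to0$ in probability. It also shows that the Hessian of $\mathcal L/k$ between $\hat\beta$ and $\hat\beta^+$ is $\Sigma+o_{\mathbb P}(1)$. The two optimality equations then give
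$$
k(\hat\beta^+-\hat\beta)=\psi(h)\Sigma^{-1}(h,z)+o_{\mathbb P}(1).
$$
For large $n$, the left side is bounded on $\mathcal G$. By (6) and (13), uniformly in $j$,
$$
n\,\mathbb E[\Delta_j^+-\Delta_j]=(rAF)^{-1}\psi(h)z+o(1).
$$

The bounds (13) and (14) are integrable against $he^{-c|z|^2}dh\,dz$. Dominated convergence in (12), followed by (7) and (8), yields
$$
\frac{\mathbb E\Delta}{\varepsilon^2}=(rAF)^{-1}\frac r{2S}(-2\nabla S)+o(1)=-D\nabla V+o(1).\qquad∎
$$

### A.5 The exponential moment

Put
$$
q=\nabla\varphi(u),\qquad\zeta=k\{\varphi(u')-\varphi(u)\},\qquad X=-\varepsilon\,q\cdot(rAF)^{-1}G_\eta .
$$
Taylor's formula gives $\zeta=kq\cdot\Delta+O(k|u'-u|^2)$. By Lemma 7,
$$
|\zeta-X|\le\delta Y\quad\text{on }\mathcal G,\qquad Y=C\varepsilon|G| . \tag{15}
$$
Since $|\zeta|\le Ck|u'-u|$ and $\varepsilon\to0$, Lemma 8 and Cauchy–Schwarz give
$$
\mathbb E\big[|\zeta|^je^{|\zeta|};\mathcal G^c\big]\le C(k\varepsilon)^je^{-c_\delta k},\qquad j=0,2,3. \tag{16}
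$$
By passing to subsequences, it suffices to treat two cases.

*Case 1: $\lambda$ is bounded away from zero.* By (9) and (10), for each fixed $a$,
$$
\log\mathbb Ee^{aX}=\lambda\{H(u,aq)+o(1)\},\qquad\log\mathbb Ee^Y\le C\lambda .
$$
Hölder's inequality and (15) give
$$
\mathbb E[e^\zeta;\mathcal G]\le\big(\mathbb Ee^{X/(1-\delta)}\big)^{1-\delta}(\mathbb Ee^Y)^\delta,\qquad
\mathbb E[e^{(1-\delta)X};\mathcal G]\le(\mathbb Ee^\zeta)^{1-\delta}(\mathbb Ee^Y)^\delta .
$$
The contributions of $\mathcal G^c$ to $\mathbb Ee^\zeta$ and $\mathbb Ee^{(1-\delta)X}$ are $O(e^{-c_\delta k})$. They are negligible compared with $e^{-C\lambda}$, because $\lambda=o(k)$. Thus $\lambda^{-1}\log\mathbb Ee^\zeta=H(u,q)+O(\delta)+o(1)$. Let $\delta\downarrow0$.

*Case 2: $\lambda\to0$.* By (9), $\mathbb Ee^{|G|/\sqrt k}\le C$. Lemmas 7 and 8 then give $k\,\mathbb E|u'-u|^2=O(\varepsilon^2)=o(\lambda)$. Hence Lemma 9 gives
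$$
\mathbb E\zeta=-\lambda\{q\cdot D\nabla V+o(1)\}.
$$
By (10), (15), (16) and $(k\varepsilon)^2=k\lambda$,
$$
\mathbb E\zeta^2=\lambda\{2q\cdot Dq+O(\delta)+o(1)\},\qquad\mathbb E|\zeta|^3e^{|\zeta|}=O(\lambda^{3/2}).
$$
Expanding $e^\zeta$ and letting $\delta\downarrow0$ gives $\mathbb Ee^\zeta=1+\lambda H(u,q)+o(\lambda)$. This proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

Let $\varphi$ be a coordinate function and fix $a\ne0$. By Theorem 1, there is a deterministic sequence $o(1)$ for which
$$
\exp\Big[ka\{\varphi(u_t)-\varphi(u_0)\}-\lambda\sum_{j<t}\{H(u_j,a\nabla\varphi(u_j))+o(1)\}\Big]
$$
is a supermartingale. With probability at least $1-e^{-ka^2}$, it never exceeds $e^{ka^2}$. Use both signs of $a$ and divide the exponents by $k|a|$. With probability tending to one,
$$
\max_{t\le s_0/\varepsilon^2}\Big|\varphi(u_t)-\varphi(u_0)+\varepsilon^2\sum_{j<t}(\nabla\varphi\cdot D\nabla V)(u_j)\Big|\le C|a|(1+s_0)+o(1).
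$$
The number $a$ is arbitrary, and $D\nabla V$ is Lipschitz. Gronwall's inequality completes the proof. ∎

## Appendix C. Proofs of Theorems 3 and 5

Fix $K>0$. Consider any probability measures $\pi_n$ satisfying
$$
\Big|\int(Pf-f)\,d\pi_n\Big|\le\varepsilon^2e^{-kK}\sup f\qquad\text{for all bounded measurable }f\ge0 . \tag{17}
$$
The measures in Theorem 3 satisfy (17) by telescoping.

The sphere is compact. Hence every subsequence has a further subsequence satisfying a large deviation principle at speed $k$ (Dembo and Zeitouni, 1998, Lemma 4.1.23). Work along such a subsequence. Its rate function $I$ is lower semicontinuous, and $\min I=0$.

We use Varadhan's lemma in the following form. For continuous $\varphi$, the exponential rate of $\int_Be^{k\varphi}d\pi_n$ is at least $\sup_B(\varphi-I)$ when $B$ is open, and at most this value when $B$ is closed.

For smooth $\varphi$, Theorem 1 gives
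$$
Pe^{k\varphi}-e^{k\varphi}=e^{k\varphi}\big(e^{\lambda\{H(u,\nabla\varphi)+o(1)\}}-1\big). \tag{18}
$$
The last factor has absolute value at most $\varepsilon^2e^{o(k)}$. Wherever $|H|$ is bounded away from zero, it has the sign of $H$ and absolute value at least $c\varepsilon^2$, for large $n$.

Define
$$
J=\min(I,K),\qquad W=J-V,\qquad\mathcal C=\{u:\nabla V(u)=0\}.
$$
To prove Theorem 3, we will show that $W$ is constant.

### C.1 The Hamilton–Jacobi equation

**Lemma 10.** *The function $J$ is Lipschitz. Along the flow (5), $J$ is nonincreasing and $W$ is nondecreasing. Moreover, $|\nabla W|\le C|\nabla V|$ almost everywhere.*

*Proof.* Suppose a smooth $\varphi$ satisfies $\varphi\le J$ near $v$, with equality at $v$. We claim that $H(v,\nabla\varphi(v))=0$.

If $J(v)=K$, then $\varphi$ has a local maximum at $v$, and the claim follows. Otherwise, subtract a large multiple of $|u-v|^2$ from $\varphi$, so that $\varphi<J$ away from $v$ and $\max\varphi<K$.

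Suppose that $H(v,\nabla\varphi(v))\ne0$, and integrate (18) against $\pi_n$. A small neighborhood of $v$ contributes at least $\varepsilon^2e^{-o(k)}$ in absolute value. Its complement contributes at most $\varepsilon^2e^{-ck}$. By (17), the total is also at most $\varepsilon^2e^{-ck}$ in absolute value. This contradiction proves the claim.

The gradients of such test functions are the proximal subgradients of $J$. They are bounded, because $H(u,q)=0$ implies $|q|\le C|\nabla V(u)|$. We now apply two standard facts in local charts (Clarke et al., 1998, Chapters 1 and 3):

- a finite lower semicontinuous function with bounded proximal subgradients is locally Lipschitz;
- at a point of differentiability, its gradient is a limit of proximal subgradients at nearby points.

Thus $J$ is Lipschitz and $H(u,\nabla J)=0$ almost everywhere. With $b=-D\nabla V$, this equation gives
$$
b\cdot\nabla J=-\nabla J\cdot D\nabla J\le0,\qquad b\cdot\nabla W=\nabla W\cdot D\nabla W\ge0 .
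$$
The second identity implies $|\nabla W|\le C|\nabla V|$. By Fubini's theorem, the monotonicity statements hold along almost every trajectory. By continuity, they hold along all trajectories. ∎

**Lemma 11.** *The compact set $W(\mathcal C)$ has Lebesgue measure zero.*

*Proof.* We adapt the usual proof of Sard's theorem (Milnor, 1965). By Lemma 10 and the continuity of $\nabla V$, the change of $W$ along any smooth curve is at most $C$ times the integral of $|\nabla V|$ along it.

We show by induction on $j$ that $W(\mathcal C\cap\mathcal M)$ is null for every smooth $j$-dimensional submanifold $\mathcal M$ of $\mathbb S$. For $j=0$, the set is countable. For $j\ge1$, work in one of countably many charts, and let $g$ be the restriction to $\mathcal M$ of the $\mathbb R^N$-valued map $\nabla V$.

Consider first a zero of $g$ at which some derivative of order at most $j$ is nonzero. At this point, some scalar derivative of $g$ of order less than $j$ vanishes and has nonzero gradient. All such points therefore lie on countably many smooth hypersurfaces of $\mathcal M$, and the induction hypothesis applies.

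Now consider the remaining zeros in a compact part of the chart. They are covered by $O(\delta^{-j})$ cubes of side $\delta$, each containing such a zero. On each cube $|g|\le C\delta^{j+1}$, so $W$ oscillates by at most $C\delta^{j+2}$. Their image has measure $O(\delta^2)$. Let $\delta\downarrow0$. ∎

### C.2 A minimum principle

The Hamilton–Jacobi equation alone does not compare different valleys. The next lemma supplies the missing information: a valley cannot keep receiving more mass than it releases.

Let $\Omega$ be a component of $\{V<L\}$ with no critical point on its boundary. For $a\in(0,1)$, we can choose a smooth $\varphi$ that equals $a(V-L)$ near $\overline\Omega$ and is positive outside $\overline\Omega$. On $\Omega$,
$$
H(u,\nabla\varphi)=-a(1-a)\,\nabla V\cdot D\nabla V . \tag{19}
$$

**Lemma 12.** *If $\inf_\Omega W+L<K$, then $\inf_\Omega W=\min_{\Omega\cap\mathcal C}W$.*

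*Proof.* Apply (17) to $f=\min(e^{k\varphi},1)$. Outside $\Omega$, we have $Pf-f\le0$. Inside $\Omega$, $Pf-f$ is bounded above by (18).

Let $O\subset\Omega$ be a closed neighborhood of the nonempty compact set $\Omega\cap\mathcal C$. On $\Omega\setminus O$, the expression (19) is negative and bounded away from zero. Therefore
$$
\int_\Omega e^{k\varphi}d\pi_n\le e^{o(k)}\Big(\int_Oe^{k\varphi}d\pi_n+e^{-kK}\Big).
$$
Varadhan's lemma gives
$$
\sup_\Omega(\varphi-I)\le\max\Big\{\sup_O(\varphi-I),\,-K\Big\}.
$$
Since $\varphi\le0$ on $\Omega$, the same inequality holds with $J$ in place of $I$. Shrink $O$ and let $a\uparrow1$ to obtain
$$
-L-\inf_\Omega W\le\max\Big\{-L-\min_{\Omega\cap\mathcal C}W,\,-K\Big\}.
$$
By hypothesis, the left side exceeds $-K$. The lemma follows. ∎

### C.3 Proof of Theorem 3

Here $K>\max V$. At a zero of $J$ we have $W\le0$, so $\min W\le0$.

Suppose that $W$ is not constant. By Lemma 11, we can choose
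$$
w\in(\min W,\max W)\setminus W(\mathcal C),\qquad w<K-\max V .
$$
Since $W(\mathcal C)$ is closed, there is $w'\in(w,K-\max V)$ such that $[w,w']$ does not meet $W(\mathcal C)$.

The sphere is connected, so the compact set $\{W=w\}$ is nonempty. Let $v$ minimize $V$ on this set. The point $v$ is not critical. Follow (5) from $v$ for a short time, reaching $v'$. By Lemma 10 and continuity,
$$
V(v')<V(v),\qquad w\le W(v')<w' .
$$

By Sard's theorem, $V$ has a regular value $L\in(V(v'),V(v))$. Let $\Omega$ be the component of $\{V<L\}$ containing $v'$. By the choice of $v$, this component does not meet $\{W=w\}$. Thus $W>w$ on $\Omega$, and hence $W>w'$ on $\Omega\cap\mathcal C$.

On the other hand, $\inf_\Omega W+L<w'+\max V<K$. Lemma 12 now gives $W(v')>w'$, which is a contradiction.

Therefore $W$ is constant. Since $\min J=\min V=0$, we have $J=V$. Since $V<K$, it follows that $I=V$. Every subsequential rate function is thus equal to $V$, which proves the theorem. ∎

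### C.4 Proof of Theorem 5

Put $d=L-V(u_*)$. The minimum of $V$ on $\overline\Omega$ is attained at $u_*\in\Omega$, and $\partial\Omega$ is nonempty and contains no critical point.

*Lower bound.* Take $\varphi$ as in (19), and let $f=e^{k\varphi}$. Then $f\ge1$ outside $\Omega$, and $f(u_0)\to0$. For each $\delta>0$, equations (18) and (19) give
$$
Pf-f\le\varepsilon^2e^{-ak(d-\delta)+o(k)}\qquad\text{on }\Omega .
$$
Indeed, for large $n$ the left side is nonpositive outside a small neighborhood of $u_*$.

If $\mathbb E\tau=\infty$, there is nothing to prove. Otherwise optional stopping gives
$$
1-o(1)\le\varepsilon^2e^{-ak(d-\delta)+o(k)}\,\mathbb E\tau .
$$
Take exponential rates, and then let $a\uparrow1$ and $\delta\downarrow0$.

*Upper bound.* Suppose that $\varepsilon^2\mathbb E\tau>e^{kK}$ along a subsequence, for some $K>d$. Choose finite $T_n$ with $\varepsilon^2\mathbb E(\tau\wedge T_n)\ge e^{kK}$. Let $\pi_n$ be the expected occupation measure before time $\tau\wedge T_n$, normalized to have mass one.

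By optional stopping, $\pi_n$ satisfies (17), so Lemma 10 applies along a further subsequence. Since $\pi_n(\Omega)=1$, we have $J=K$ outside $\overline\Omega$. By continuity, $J=K$ on $\partial\Omega$ as well.

Every trajectory of (5) starting in $\overline\Omega$ converges to $u_*$. Since $J$ vanishes somewhere in $\overline\Omega$ and is nonincreasing along trajectories, $J(u_*)=0$. Since $W$ is nondecreasing along trajectories, every $u\in\partial\Omega$ satisfies
$$
K-L=W(u)\le W(u_*)=-V(u_*).
$$
This contradicts $K>d$. ∎

## Appendix D. Proof of Theorem 6

Put $\varepsilon=k/n$, taking $k=1$ for the maximum-margin learner. We use the coordinates and cells of Appendix A. We first show that, uniformly over $u$ and unit vectors $a\in u^\perp$,
$$
\mathbb E|u'-u|^4\le C\varepsilon^4,\qquad|\mathbb E\Delta|\le C\varepsilon^2,\qquad\mathbb E(a\cdot\Delta)^2\ge c\varepsilon^2 . \tag{20}
$$

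**Upper bounds.** Lemma 8 applies to (2) with fixed $k$. It also holds for the maximum-margin learner, for the following reasons.

For part 1, all training logits are positive. The event $\hat\rho\le|\hat\eta|/t$ therefore forces some cell to be empty up to height $ct$, which has probability at most $Ce^{-ct}$.

For part 2, outside an event of probability $Ce^{-cM}$, we have $|\hat\eta|<M\hat\rho$, and some sample point has logit at most $CM\hat\rho$. The added point has logit at least $(M^5-M^2)\hat\rho$. It therefore leaves the solution unchanged.

The first bound in (20) now follows from part 1 of Lemma 8. Both learners have the reflection symmetry used in (12). Inserting part 2 into that identity gives $|\mathbb E\Delta|\le Cn\varepsilon^3+o(\varepsilon^2)\le C\varepsilon^2$.

**Lower bound.** Let $h_1=1+\max_j|z_j|$, and consider the $2(N-1)$ points
$$
(h,z)=(h_1\mp a\cdot z_j,\ \pm z_j).
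$$
Their logits are $\rho h_1\pm(\eta-\rho a)\cdot z_j$.

Fix a small $\delta$ and a large $\Lambda$. Let $\mathcal E$ be the event that exactly one sample point lies within $\delta$ of each of these points, and that no other sample point lies in $\{h\le\Lambda(1+|z|)\}$. Each small neighborhood has $Q$-mass at least $c_\delta/n$, and the whole region has mass at most $C_\Lambda/n$. Hence $\mathbb P(\mathcal E)\ge c_{\delta,\Lambda}>0$ for large $n$.

For (2), consider the objective formed from the exact points above and the penalty $k\rho^2/2$. It is strictly convex, coercive, and even in $\eta-\rho a$. Its minimizer therefore has $\eta=\rho a$, with $\rho$ bounded above and away from zero.

Conditionally on $\mathcal E$, the expected supremum of the difference between this objective and $\mathcal L$, over a small fixed ball around that minimizer, is $O(\delta)+O(e^{-c\Lambda})+o(1)$. By convexity, for suitable $\delta$ and $\Lambda$, we have $\hat\rho>0$ and $|\hat\eta/\hat\rho-a|\le1/4$ with conditional probability at least $1/2$.

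For the maximum-margin learner, $\mathcal E$ forces $\hat\rho>0$, so normalize $\hat\rho=1$. The margin divided by $\varepsilon$ is
$$
\frac{\min_\nu(h_\nu+\eta\cdot z_\nu)}{\sqrt{1+\varepsilon^2|\eta|^2}} .
$$
At $\eta=a$, this is at least $h_1-O(\delta)-o(1)$. Whenever it is positive, it is at most $h_1+O(\delta)-c|\eta-a|$. Thus $|\hat\eta-a|\le1/4$ for small $\delta$ and large $n$.

For both learners, $a\cdot\Delta\ge\varepsilon/2$ with probability bounded below. This completes the proof of (20).

**Conclusion.** Choose a smooth $\varphi$ whose critical points all lie in $O$. For example, compose a coordinate function with a diffeomorphism of $\mathbb S$ that sends two points of $O$ to the poles. Let $f=e^{m\varphi}$. By (20) and Taylor's formula,
$$
Pf-f\ge\varepsilon^2f\,\big(cm^2|\nabla\varphi|^2-Cm\big)-C_m\varepsilon^3 .
$$
Fix $m$ large. For large $n$, the right side is at least $c'\varepsilon^2$ outside $O$ and at least $-C'\varepsilon^2$ on $O$. By telescoping, $\int(Pf-f)\,d\pi_n=O(1/T)=o(\varepsilon^2)$. Hence
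$$
\liminf_{n\to\infty}\pi_n(O)\ge\frac{c'}{c'+C'}>0 .\qquad∎
$$
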